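\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{{\mathbb R}}
\newcommand{\B}{{\cal B}}
\newcommand{\Ran}{{\cal R}}
\newcommand{\xh}{\hat{x}}
\newcommand{\ii}{{\rm i}}
\newcommand{\nm}[1]{\Vert #1 \Vert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vote}{vote}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Noniterative Algorithm for \\
Compressive Sensing Using an Almost Linear \\
Number of Binary Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we construct explicit \textit{binary} matrices with
$k \, 2^{O(\sqrt{\log k})} \log n = k^{1+o(1)} \log n$ rows, from which
\textit{every} $k$-sparse vector in $\R^n$ is recovered \textit{exactly}
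by a closed formula, in one pass through its components.
The single-pass algorithm of Lotfi and Vidyasagar, which takes a majority
vote for each component, needs at least of the order of $k^2$ rows.
We replace the vote by a comparison of matrix ranks, of which voting is the
diagonal case.
Decoding consists of one Gaussian elimination of order $O(k)$, followed by
a pass that costs $O(k)$ operations for each zero component.
A variant corrects $M$ arbitrary measurement errors using
$(k+M)^{1+o(1)} \log n$ rows.
Nearly sparse vectors can also be handled, though with a large error constant.
Finally, we show that no fixed number of votes can match the new algorithm:
with $t$ voting passes, the best possible exponent of $k$ is exactly
$1 + 1/(2^t-1)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Definition of the Problem}

The aim of compressive sensing is to determine a vector $x \in \R^n$ with few
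significant components from $y = Ax$, where $A$ has $m \ll n$ rows.
We use the notation of \cite{LV18}.
Thus $[n] = \{1, \ldots, n\}$, the number of nonzero components of $x$ is
$\nm{x}_0 = |\supp(x)|$, and
\[
\Sigma_k := \{ x \in \R^n : \nm{x}_0 \leq k \} .
\]
The \textbf{dominant part} $x_d$ of $x$ retains $k$ components of largest
magnitude, and the \textbf{sparsity index} is
$\sigma_k(x,\nm{\cdot}_1) = \nm{x - x_d}_1$.
We assume throughout that $2 \leq k < n$.
Column $j$ of $A$ is $a_j$.
For a matrix $Q$, the symbols $\Ran(Q)$, $\nm{Q}$ and
$\rho_1(Q) \geq \rho_2(Q) \geq \cdots$ stand for its range, spectral norm
and singular values.
Logarithms are to base $2$ unless another base is shown.

\begin{definition}
A matrix $A$ and a map $\Delta : \R^m \to \R^n$ achieve
\textbf{exact sparse recovery} of order $k$ if $\Delta(Ax) = x$ for all
$x \in \Sigma_k$.
\end{definition}

Note that nothing is assumed about the signs, the sizes or the rationality of
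the nonzero components.
We require $A$ to have entries in $\{0,1\}$, and $\Delta$ to be
\textbf{noniterative}.
By this we mean that each component of $\Delta(y)$ is given by a formula in
$y$ that does not involve the other components, so that no provisional
estimate or residual is ever formed.
Running times count exact arithmetic operations and comparisons.

\subsection{Overview and Our Contributions}

Lotfi and Vidyasagar \cite{LV18} observed that, when the columns of a binary
matrix overlap very little, most of the measurements involving $x_j$ are
equal to $x_j$.
One majority vote per component therefore recovers $x$.
The price is a number of measurements that is quadratic in $k$.
To our knowledge, this is true of all published noniterative methods that
recover every vector of $\Sigma_k$ from binary measurements.
Subquadratic bounds have required either an iterative decoder or a matrix
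with entries of high precision.

Our main result, Theorem \ref{thm:main}, removes this restriction.
For each fixed integer $s$ it gives an explicit binary matrix with
$O(k^{1+1/s} \log n)$ rows and a noniterative decoder.
Letting $s$ grow with $k$ gives
\begin{equation}\label{eq:headline}
m \leq k \, 2^{O(\sqrt{\log k})} \log n .
\end{equation}
The exponent $1$ of $k$ cannot be lowered, because $m \geq k$ for any method.
The decoder arranges linear combinations of the measurements in a symmetric
matrix $Y$ of order $O(k)$.
With each index $j$ is associated a fixed vector $v_j$, and, with $Y^+$
denoting the pseudoinverse,
\begin{equation}\label{eq:formula}
x_j = \begin{cases}
1 / ( v_j^\top Y^+ v_j ) & \mbox{if } v_j \in \Ran(Y) , \\
0 & \mbox{otherwise.}
\end{cases}
\end{equation}
When $k^2 \leq n$, which covers the range where the method of \cite{LV18}
compresses, decoding takes $O(nk)$ operations, against
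$O(nk \log k)$ in \cite{LV18}.
It can also be carried out in $O(k^3 \log n)$ operations.

Both \eqref{eq:formula} and the majority vote are instances of one
principle, Theorem \ref{thm:rank}.
The extensions in \cite{LV18} to burst noise and to nearly sparse vectors also
have counterparts with almost linearly many measurements
(Theorems \ref{thm:burst} and \ref{thm:near}).
For nearly sparse vectors, however, our error constant is much larger than
that of voting.

Unlike a vote, \eqref{eq:formula} calls for one matrix factorization, which is
shared by all $n$ indices.
One may ask whether voting a few times would do as well.
Theorem \ref{thm:votes} determines the optimal exponent of $k$ for every
number of voting passes, and shows that the answer is no.

\section{Literature Review}\label{sec:review}

\subsection{Compressive Sensing via Majority Voting}

The \textbf{reduced measurement vector} $\bar{y}_j$ lists those $y_i$ for which
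$a_{ij} = 1$.
The result that we improve is the following.

\begin{theorem}\label{thm:LV}
(See \cite[Section 3]{LV18}.)
Let each column of $A \in \{0,1\}^{m \times n}$ contain $q$ ones, and let
distinct columns have inner product at most $r-1$.
If $q > 2k(r-1)$, $x \in \Sigma_k$ and $y = Ax$, then for each $j$ more than
half of the components of $\bar{y}_j$ equal $x_j$.
If $q > 2[k(r-1)+M]$, this remains true after $M$ components of $y$ are
altered arbitrarily.
\end{theorem}

The matrix used in \cite{LV18} is that of DeVore \cite{DeVore07}, which in
group testing goes back to \cite{KS64}.
It has $m = q^2$ and $n \leq q^r$, so that $m = O(k^2 (\log n / \log k)^2)$.
The codes of Porat and Rothschild \cite{PR11} give $m = O(k^2 \log n)$.
Similar quadratic bounds hold for related deterministic methods based on
medians or correlations \cite{Iwen14,NNW14}, and decoders that run in
sublinear time are known for matrices of this kind \cite{CN20}.
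These bounds cannot be improved by much.
Under the hypothesis of Theorem \ref{thm:LV}, no column is covered by $k$
others, and this forces $m = \Omega(k^2 \log n / \log k)$ when, say,
$n \geq k^3$ \cite{DR82,Furedi96}.

\subsection{Compressive Sensing Using Iterative Decoders}

With $\ell_1$-norm minimization as the decoder, the condition $q > 2k(r-1)$ can
be relaxed to $q > k(r-1)$ \cite{LV20}.
This saves only a constant factor.
Larger savings come from expander graphs, with decoders that repeatedly
update a residual or solve a linear program \cite{XH07,Indyk08,BGIKS08}.
Random expanders give $m = O(k \log(en/k))$, and the explicit expanders of
\cite{GUV09} give $m = k^{1+\epsilon} (\log n)^{O(1/\epsilon)}$ for fixed
$\epsilon \in (0,1)$.
Explicit matrices with the restricted isometry property have recently reached
$k = m^{2/3-o(1)}$ \cite{KM26}, but the usual decoders for such matrices are
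again iterative.
Finally, Bshouty and Mazzawi \cite{BM15} proved that there exist binary
matrices with $O(k \log n / \log k)$ rows that are one-to-one on $\Sigma_k$,
and that this order is optimal.

\subsection{Compressive Sensing via Prony's Method}\label{ssec:prony}

If arbitrary real entries are permitted, the $2k$ moments
$\sum_j x_j j^i$, $0 \leq i < 2k$, determine $x \in \Sigma_k$ without
iteration, by the method of Prony \cite{Prony,AT08}.
The linear algebra that we use belongs to this tradition.
The range test in \eqref{eq:formula} is that of MUSIC \cite{Schmidt86}, the
quotient is of the type introduced by Capon \cite{Capon69}, and Section
\ref{ssec:cost} uses the matrix pencil of \cite{HS90}.
The corresponding notion in coding theory is the error-correcting pair
\cite{Pellikaan92}.

The difficulty is to make the measurements binary.
Splitting the numbers $j^i$ into binary digits costs of the order of
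$k \log n$ rows per moment, and so leads back to $k^2 \log n$.
Reducing them modulo a prime is a familiar way to keep the columns independent
with small entries (see e.g.\ \cite{KS20}), but it destroys the identity
$j^i j^{i'} = j^{i+i'}$ over the reals, on which the decoder rests.
Prony's method extends to several variables, but for arbitrary nodes it needs
degree $k$ in each variable \cite[Theorem 3.1]{KPRO16}.

We use $s$ variables, with nodes chosen so that degree about $k^{1/s}$ is
enough.
They come from the map $j \mapsto (j, j^h, j^{h^2}, \ldots)$ over a finite
field.
This map is used in \cite{PV05,GUV09} to build codes and expanders, and
Kedlaya and Umans \cite{KU11} combine it with a lift to the integers in order
to evaluate polynomials quickly.
We borrow both of these steps.

\section{The New Algorithm}\label{sec:new}

We begin with the recovery principle, and then construct binary matrices to
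which it applies.
Burst noise and nearly sparse vectors are taken up afterwards.

\subsection{Recovery by Comparing Ranks}

Let $H$ be a linear map from $\R^m$ to the real symmetric $K \times K$
matrices, and write $H_j := H(a_j)$.
We say that $(A,H)$ satisfies the \textbf{rank assumption} of order $k$ if,
for each $j \in [n]$ and each $S \subseteq [n] \setminus \{j\}$ with
$|S| \leq k$,
\begin{equation}\label{eq:assume}
\dim \Big( \Ran(H_j) \cap \sum_{l \in S} \Ran(H_l) \Big)
< \frac{1}{2} \rank H_j .
\end{equation}

\begin{theorem}\label{thm:rank}
Suppose the rank assumption of order $k$ holds, $x \in \Sigma_k$, and
$Y = H(Ax)$.
Then, for each $j$, the function $\theta \mapsto \rank(Y - \theta H_j)$ has
$\theta = x_j$ as its only minimizer.
\end{theorem}

\begin{proof}
Let $P = Y - x_j H_j = \sum_{l \neq j} x_l H_l$, and put $a = \rank P$,
$q = \rank H_j$ and $d = \dim(\Ran(P) \cap \Ran(H_j))$.
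By \eqref{eq:assume}, $d < q/2$.
For $\theta \neq x_j$, write $P = F_1 D_1 F_1^\top$ and
$(x_j - \theta) H_j = F_2 D_2 F_2^\top$, where $F_1, F_2$ have full column rank
and $D_1, D_2$ are invertible.
Then $Y - \theta H_j = F D F^\top$, where $F = [F_1 \; F_2]$ and
$D = \diag(D_1,D_2)$.
The matrix $F$ has $a+q$ columns and rank $a+q-d$.
Sylvester's rank inequality now gives
\[
\rank(Y - \theta H_j) \geq 2(a+q-d) - (a+q) > a = \rank(Y - x_j H_j) .
\qedhere
\]
\end{proof}

\textbf{Remark:}
Take $H(y) = \diag(y)$ with $A$ as in Theorem \ref{thm:LV}.
The left side of \eqref{eq:assume} is then at most $k(r-1)$, and the right side
is $q/2$.
Moreover, $\rank(Y - \theta H_j) = \nm{y - \theta a_j}_0$ is minimized by the
most frequent component of $\bar{y}_j$.
Thus recovery by voting under the condition $q > 2k(r-1)$ is the diagonal case
of Theorem \ref{thm:rank}.

\medskip

We shall work at the other extreme, where $H_j = v_j v_j^\top$ has rank one.
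The rank assumption then says that any $k+1$ of the vectors $v_j$ are linearly
independent, and the minimizer has a closed form.

\begin{algorithm}
\caption{Recovery in the rank-one case}\label{alg:new}
\begin{algorithmic}[1]
\State Form $Y = H(y)$.
\State Find a maximal set $J$ of linearly independent columns of $Y$, and
invert the principal submatrix $Y_{JJ}$.
\For{$j \in [n]$}
\If{$v_j \in \Ran(Y)$}
\State $\xh_j = 1/(\bar{v}_j^\top Y_{JJ}^{-1} \bar{v}_j)$, where $\bar{v}_j$
is the restriction of $v_j$ to $J$.
\Else
\State $\xh_j = 0$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:closed}
Suppose $H(a_j) = v_j v_j^\top$ for all $j$, and that any $k+1$ of the $v_j$
are linearly independent.
If $x \in \Sigma_k$ and $y = Ax$, then \eqref{eq:formula} holds and
Algorithm \ref{alg:new} returns $\xh = x$.
\end{theorem}

\begin{proof}
The case $x = 0$ is clear.
Otherwise let $S = \supp(x)$, $V = [v_j , j \in S]$ and
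$X = \diag(x_j , j \in S)$, so that $Y = V X V^\top$.
Since $X V^\top$ is onto, $\Ran(Y) = \Ran(V)$.
By the independence hypothesis, $v_j \in \Ran(Y)$ if and only if $j \in S$.
For such a $j$, the vector $w = Y^+ v_j$ satisfies
$\sum_{l \in S} x_l (v_l^\top w) v_l = v_j$.
Comparing coefficients gives $x_j v_j^\top w = 1$, which is \eqref{eq:formula}.

Next, $|J| = \rank Y = |S|$.
Let $W$ be the square matrix formed by the rows of $V$ indexed by $J$.
The columns of $Y$ indexed by $J$ form the matrix $V X W^\top$, and they are
independent, so $W$ is invertible.
Hence $Y_{JJ} = W X W^\top$ is invertible and $W^\top Y_{JJ}^{-1} W = X^{-1}$.
The diagonal of this identity reads
$\bar{v}_j^\top Y_{JJ}^{-1} \bar{v}_j = 1/x_j$.
\end{proof}

\subsection{Construction of the Binary Measurement Matrix}\label{ssec:constr}

Let $p$ be the least prime larger than $n$, so that $3 \leq p < 2n$, and let
$\ell = \lceil \log p \rceil$.
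Fix integers $s \geq 1$ and $h$ with
\begin{equation}\label{eq:params}
2 \leq h \leq n , \qquad h^s \geq k+1 .
\end{equation}
To the index $j$ we attach the integer point $c_j = (c_{j1}, \ldots, c_{js})$,
where
\begin{equation}\label{eq:nodes}
c_{j\nu} := j^{\,h^{\nu-1}} \bmod p \; \in \{ 1, \ldots, p-1 \} .
\end{equation}
Note that $c_{j1} = j$.
Let $\B_g := \{0, \ldots, g-1\}^s$.
For a multi-index $e$, write $|e| = \sum_\nu e_\nu$ and
$c_j^e = \prod_\nu c_{j\nu}^{e_\nu}$, and define
\[
v_j^{(g)} := ( c_j^e , \; e \in \B_g ) .
\]
It is essential that these products are taken \textit{in the integers}, with no
further reduction.
For example, let $p = 7$ and $h = s = 2$.
Then $c_5 = (5,4)$ and $v_5^{(2)} = (1,5,4,20)$, which is congruent to
$(1,5,5^2,5^3)$ modulo $7$.

\begin{lemma}\label{lem:indep}
If $g \geq h$, then any $t \leq h^s$ of the vectors $v_j^{(g)}$ are linearly
independent over $\R$.
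\end{lemma}

\begin{proof}
By \eqref{eq:nodes}, $c_j^e \equiv j^i \pmod p$, where
$i = e_1 + h e_2 + \cdots + h^{s-1} e_s$.
As $e$ runs over $\B_h$, the exponent $i$ takes each of the values
$0, \ldots, h^s - 1$.
Keep the $t$ components for which $i < t$.
The resulting $t \times t$ integer matrix is congruent modulo $p$ to a
Vandermonde matrix whose nodes are distinct modulo $p$.
Its determinant is therefore not divisible by $p$, and in particular is not
zero.
\end{proof}

Now fix $g \geq h$.
The binary matrix $A^{(g)}$ has one row for each pair $(e,b)$ with
$e \in \B_{2g}$ and $0 \leq b \leq \ell |e|$, and
\begin{equation}\label{eq:A}
A^{(g)}_{(e,b),j} := \mbox{the coefficient of $2^b$ in the binary expansion
of } c_j^e .
\end{equation}
The average of $|e|$ over $\B_{2g}$ is $s(2g-1)/2$, and $\ell \geq 2$.
So the number of rows is
\begin{equation}\label{eq:rows}
m = (2g)^s \Big( 1 + \frac{\ell s (2g-1)}{2} \Big) \leq s g (2g)^s \ell .
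\end{equation}
For $y \in \R^m$, define the \textbf{moments} $\mu_e(y)$, $e \in \B_{2g}$, and
the matrix $H(y)$ of order $K = g^s$ by
\begin{equation}\label{eq:H}
\mu_e(y) := \sum_{b=0}^{\ell |e|} 2^b y_{(e,b)} , \qquad
H(y) := [ \, \mu_{e+f}(y) \, ]_{e,f \in \B_g} .
\end{equation}
We can now state the main result.

\begin{theorem}\label{thm:main}
Let $s,h$ satisfy \eqref{eq:params}, and take $A = A^{(h)}$,
$v_j = v_j^{(h)}$, and $H$ as in \eqref{eq:H} with $g = h$.
Then:
\begin{enumerate}
\item $A$ is binary and has $m \leq s 2^s h^{s+1} \ell$ rows.
\item For every $x \in \Sigma_k$, formula \eqref{eq:formula} holds with
$Y = H(Ax)$, and Algorithm \ref{alg:new} returns $\xh = x$.
\item Let $h = \lceil (k+1)^{1/s} \rceil$.
If $s$ is fixed, then $m = O(k^{1+1/s} \log n)$.
If $s = \lceil \sqrt{\log(k+1)} \rceil$, then $K \leq 8(k+1)$ and
\[
m \leq 8 s 4^s (k+1) \lceil \log 2n \rceil
= k \, 2^{O(\sqrt{\log k})} \log n .
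\]
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (1) is \eqref{eq:rows}.

\textbf{Proof of (2):}
Since $c_j^e \leq 2^{\ell |e|}$, the rows in \eqref{eq:A} record all the digits
of $c_j^e$.
Hence $\mu_e(a_j) = c_j^e$.
Because $c_j^{e+f} = c_j^e c_j^f$, it follows that, for any $g \geq h$, the
columns of $A^{(g)}$ satisfy
\begin{equation}\label{eq:rankone}
H(a_j) = v_j^{(g)} (v_j^{(g)})^\top .
\end{equation}
By Lemma \ref{lem:indep} and \eqref{eq:params}, any $k+1$ of the $v_j$ are
independent.
So Theorem \ref{thm:closed} applies.

\textbf{Proof of (3):}
This choice of $h$ satisfies \eqref{eq:params}, and the claim for fixed $s$
follows from (1).
Now let $s = \lceil \sqrt{\log(k+1)} \rceil$ and $\kappa = (k+1)^{1/s}$.
From $(s-1)^2 < \log(k+1) \leq s^2$ we get $2^{s-2} \leq \kappa \leq 2^s$.
Therefore $h \leq 2^s$, and
\[
K = h^s \leq (k+1)(1 + 1/\kappa)^s \leq (k+1) \exp(s 2^{2-s}) \leq 8(k+1) .
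\]
Substitute both bounds into $m \leq s 2^s h K \ell$.
\end{proof}

\subsection{Recovery of Sparse Signals with Burst Noise}

Suppose now that up to $M$ measurements are altered by arbitrary amounts.
We protect the moments by making them the coefficients of a polynomial and
measuring its values on a grid.
Let $\Pi_g$ denote the real polynomials in $T = (T_1, \ldots, T_s)$ of degree
less than $g$ in each variable, and put
\[
F_j(T) := \sum_{e \in \B_{2g}} c_j^e T^e
= \prod_{\nu=1}^s \sum_{i=0}^{2g-1} (c_{j\nu} T_\nu)^i \; \in \Pi_{2g} .
\]
For $\omega \in \B_{4g}$, the value $F_j(\omega)$ is a positive integer less
than $(4gp)^{2gs}$.
Let column $j$ of $\tilde{A}^{(g)}$ list $2gs \lceil \log(4gp) \rceil$
binary digits of $F_j(\omega)$ for each $\omega \in \B_{4g}$.
This binary matrix has
\begin{equation}\label{eq:rows2}
\tilde{m} = 2gs (4g)^s \lceil \log(4gp) \rceil
\end{equation}
rows.
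The errors are removed by the device of Welch and Berlekamp \cite{WB86}.

\begin{theorem}\label{thm:burst}
Suppose $g \geq h$, $g^s > M$, $x \in \R^n$, and
$y = \tilde{A}^{(g)} x + \eta$ with $\nm{\eta}_0 \leq M$.
Then:
\begin{enumerate}
\item All the moments $\mu_e(A^{(g)} x)$ are obtained exactly from $y$ by
solving one homogeneous linear system and dividing one polynomial by another.
\item If $x \in \Sigma_k$, then Algorithm \ref{alg:new}, applied to these
moments with $v_j = v_j^{(g)}$, returns $\xh = x$.
\item If $k + M < n$, the parameters can be chosen so that
\[
\tilde{m} \leq (k+M) \, 2^{O(\sqrt{\log(k+M)})} \log n .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The coefficients of $F := \sum_j x_j F_j$ are the desired moments.
For each $\omega \in \B_{4g}$, add up the measurements belonging to $\omega$,
weighted by the appropriate powers of $2$, and call the result $\phi(\omega)$.
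Then $\phi(\omega) = F(\omega)$ except at $M$ or fewer points.
Consider the linear system
\begin{equation}\label{eq:WB}
N(\omega) = \phi(\omega) \Lambda(\omega) \quad \forall \omega \in \B_{4g}
\end{equation}
in the unknowns $\Lambda \in \Pi_g$ and $N \in \Pi_{3g}$.
As $\dim \Pi_g = g^s > M$, some nonzero $\Lambda$ vanishes at all the
exceptional points.
Then $(\Lambda, \Lambda F)$ is a nonzero solution.

Conversely, let $(\Lambda,N)$ be any nonzero solution of \eqref{eq:WB}.
The polynomial $N - \Lambda F \in \Pi_{3g}$ is nonzero at no more than $M$
points of $\B_{4g}$.
However, a nonzero element of $\Pi_{3g}$ is nonzero at $(g+1)^s$ or more points
of $\B_{4g}$.
Indeed, by induction on $s$ its leading coefficient with respect to $T_s$ is
nonzero at $(g+1)^{s-1}$ or more grid points, and at each of these at most
$3g-1$ of the $4g$ values of $T_s$ are roots.
Hence $N = \Lambda F$.
It follows that $\Lambda \neq 0$ and $F = N/\Lambda$, which proves (1).

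Statement (2) follows from \eqref{eq:rankone}, Lemma \ref{lem:indep} and
Theorem \ref{thm:closed}.
For (3), choose $s$ and $g = h$ as in the last part of Theorem \ref{thm:main},
with $k+M$ in place of $k$.
Then $h \leq \min\{2^s , n\}$ and $k + M < h^s \leq 8(k+M+1)$, so
\eqref{eq:rows2} gives $\tilde{m} = O(s 8^s (k+M) \log n)$.
\end{proof}

In comparison, Theorem \ref{thm:LV} with DeVore's matrix and $r \geq 2$
requires $m > 4(k+M)^2$.
Every method requires $m \geq k + 2M$, since the matrix must remain one-to-one
on $\Sigma_k$ when any $2M$ rows are deleted.

\subsection{Recovery of Nearly Sparse Signals}

The range test in \eqref{eq:formula} does not survive small perturbations of
$Y$, so we replace it by a regularized formula.
In this subsection $g = 2h$, and we write
\[
u_j = v_j^{(h)} , \quad v_j = v_j^{(2h)} , \quad \beta = p^{sh} , \quad
L = \lfloor \log_{3/2} (k+1) \rfloor + 1 .
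\]
The first step is a quantitative version of Lemma \ref{lem:indep}.
Cramer's rule would give a constant $\beta^{O(k)}$.
The product structure of the moments reduces this to $\beta^{O(\log k)}$.

\begin{lemma}\label{lem:cond}
For every $z \in \Sigma_{k+1}$, we have
$\nm{z}_\infty \leq 2 \beta^{8L} \, \nm{ \sum_j z_j v_j }_2$.
\end{lemma}

\begin{proof}
Let $\epsilon = \nm{\sum_j z_j v_j}_2$ and $G = \sum_j z_j u_j u_j^\top$.
Each entry of $G$ is a component of $\sum_j z_j v_j$, so
$\nm{G} \leq h^s \epsilon \leq \beta \epsilon$.
Also, a matrix consisting of at most $h^s$ of the columns $u_j$ has Frobenius
norm at most $h^s p^{s(h-1)} \leq \beta$.
Relabel the indices so that $|z_1| \geq |z_2| \geq \cdots$, and put $z_l = 0$
for $l > n$.

Fix $t \leq \nm{z}_0$, and let $a = \lfloor t/4 \rfloor$ and
$d = t - 2a \geq t/2$.
Factor $U = [u_1 \; \cdots \; u_t]$ as $QR$, where $Q$ has orthonormal columns
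and $R$ is $t \times t$.
By Lemma \ref{lem:indep}, $(\det R)^2 = \det(U^\top U)$ is a positive integer.
Since $\nm{R} \leq \beta$, it follows that
\[
1 \leq |\det R| \leq \beta^{\,t-a-1} \rho_{t-a}(R)^{a+1} .
\]
As $t - a - 1 \leq 3(a+1)$, this gives $\rho_{t-a}(R) \geq \beta^{-3}$.
Thus there are subspaces ${\cal U}_1, {\cal U}_2 \subseteq \R^t$ of codimension
$a$ on which $R^\top$ and $R$, respectively, multiply lengths by at least
$\beta^{-3}$.
Let $Z = \diag(z_1, \ldots, z_t)$.
The vectors $w \in {\cal U}_1$ with $Z R^\top w \in {\cal U}_2$ form a subspace
of dimension at least $d$, on which
$\nm{R Z R^\top w}_2 \geq \beta^{-6} |z_t| \nm{w}_2$.
Therefore
\begin{equation}\label{eq:sv-low}
\rho_d(U Z U^\top) = \rho_d(R Z R^\top) \geq \beta^{-6} |z_t| .
\end{equation}
On the other hand,
\[
U Z U^\top + \sum_{t < l < t+d} z_l u_l u_l^\top
= G - \sum_{l \geq t+d} z_l u_l u_l^\top .
\]
The sum on the left has rank less than $d$, and the sum on the right has at
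most $k+1 \leq h^s$ nonzero terms.
Hence
\begin{equation}\label{eq:sv-up}
\rho_d(U Z U^\top) \leq \beta \epsilon + \beta^2 |z_{t+d}| .
\end{equation}
Together, \eqref{eq:sv-low} and \eqref{eq:sv-up} show that
$|z_t| \leq \beta^8 (\epsilon + |z_{t+d}|)$, where $t + d \geq 3t/2$.
Apply this repeatedly, starting at $t = 1$.
After at most $L$ steps the index exceeds $\nm{z}_0$, so that
$|z_1| \leq (\beta^8 + \beta^{16} + \cdots + \beta^{8L}) \epsilon
\leq 2 \beta^{8L} \epsilon$.
\end{proof}

\begin{theorem}\label{thm:near}
Suppose $x \in \R^n$, $y = A^{(2h)} x + \eta$, and
$\sigma_k(x,\nm{\cdot}_1) + \nm{\eta}_\infty \leq \delta$, where $\delta > 0$.
Let $Y = H(y)$, $\tau = \beta^9 \delta$, $\ii = \sqrt{-1}$, and
\begin{equation}\label{eq:capon}
\xh_j := {\rm Re} \, \frac{1}{ v_j^\top (Y + \ii \tau I)^{-1} v_j } ,
\quad j \in [n] .
\end{equation}
Then $\xh$ is well defined, and $\nm{\xh - x}_\infty \leq \Gamma \delta$, where
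$\Gamma = 8 \beta^{16L+9}$.
\end{theorem}

\begin{proof}
Since $2h \leq p^2$, we have $K = (2h)^s \leq p^{2s} \leq \beta$ and
$\nm{v_l}_2^2 \leq K p^{2s(2h-1)} \leq \beta^4$ for all $l$.
Since $2^\ell \leq p^2$, we have
$|\mu_e(\eta)| \leq 2^{4sh\ell} \nm{\eta}_\infty \leq \beta^8 \nm{\eta}_\infty$,
and so $\nm{H(\eta)} \leq \beta^9 \nm{\eta}_\infty$.
Fix $j$, and let $S = \supp(x_d) \setminus \{j\}$.
By \eqref{eq:rankone} and these bounds,
\[
Y = x_j v_j v_j^\top + P + E , \quad P = \sum_{l \in S} x_l v_l v_l^\top ,
\quad \nm{E} \leq \tau ,
\]
where $E$ is real and symmetric.
Put $w = (P + E + \ii \tau I)^{-1} v_j$ and $\gamma = v_j^\top w$.
The conjugate of $\gamma$ is $w^* (P + E + \ii \tau I) w$, whose imaginary part
is $\tau \nm{w}_2^2$.
Hence $|\gamma| \geq \tau \nm{w}_2^2$.

Next, $v_j - Pw = (E + \ii \tau I) w$.
The real part of the left side is $v_j$ minus a real combination of the $v_l$
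with $l \in S$.
So Lemma \ref{lem:cond} gives
\[
\frac{1}{2 \beta^{8L}} \leq \nm{(E + \ii \tau I) w}_2
\leq \sqrt{2} \, \tau \nm{w}_2 .
\]
Consequently $|\gamma| \geq 1/(8 \beta^{16L} \tau) = 1/(\Gamma \delta)$.
Finally, $(Y + \ii \tau I) w = (1 + x_j \gamma) v_j$, whence
\[
\gamma = (1 + x_j \gamma) \, v_j^\top (Y + \ii \tau I)^{-1} v_j .
\]
Thus the denominator in \eqref{eq:capon} is nonzero, and its reciprocal is
$x_j + 1/\gamma$.
\end{proof}

\textbf{Remark:}
If the nonzero components of $x_d$ exceed $(2\Gamma+1)\delta$ in magnitude,
then $\supp(x_d) = \{ j : |\xh_j| > (\Gamma+1) \delta \}$.
The constant satisfies $\log \Gamma = O(sh \log k \log n)$.
With the last choice of $s$ and $h$ in Theorem \ref{thm:main}, the matrix
$A^{(2h)}$ still obeys \eqref{eq:headline}, and recovery loses
$k^{o(1)} \log n$ bits of precision.
With $h$ fixed and $s = \lceil \log_h (k+1) \rceil$, it has
$O(k^{1 + 2/\log h} \log k \log n)$ rows, and the loss is
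$O(\log^2 k \log n)$ bits.
Since Statement (1) of Theorem \ref{thm:burst} holds for all $x \in \R^n$,
nearly sparse vectors with burst noise are handled by using
$\tilde{A}^{(2h)}$ and then \eqref{eq:capon}.

\section{Computational Aspects}\label{sec:comp}

\subsection{Number of Measurements Required by Various Methods}

Before comparing methods, we determine what can be gained by repeating the vote.
For a binary matrix $B$ and a vector $w$, let $\vote_B(w)_j$ be the value taken
by more than half of the $w_i$ with $b_{ij} = 1$, or zero if there is no such
value.
Call $B$ \textbf{admissible} if no column is zero, and no column has more than
half of its ones in common with any one other column.
This says precisely that the vote is correct on $\Sigma_1$.

\begin{definition}
A \textbf{$t$-pass voting scheme} consists of admissible matrices
$A_1, \ldots, A_t$, not necessarily distinct.
Its output is $x^t$, where $x^0 = 0$ and
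\[
x^l = x^{l-1} + \vote_{A_l} ( A_l x - A_l x^{l-1} ) .
\]
Its number of measurements $m$ is the number of distinct rows among all the
$A_l$.
\end{definition}

The method of \cite{LV18} is the case $t = 1$.
The next theorem is proved in the Appendix.

\begin{theorem}\label{thm:votes}
Let $t \geq 1$ and $\alpha = 1 + 1/(2^t - 1)$.
\begin{enumerate}
\item Every $t$-pass voting scheme that achieves exact sparse recovery of order
$k$ has $m > \min \{ n/2 , k^\alpha/9 \}$.
\item There exists such a scheme with $m = O(t k^\alpha \log n)$.
\end{enumerate}
\end{theorem}

Thus the optimal exponents for one, two and three passes are $2$, $4/3$ and
$8/7$.
If $n = k^c$ for a fixed $c > 2$, a voting scheme needs at least
$\frac{1}{2} \log \log k - O(1)$ passes to reach \eqref{eq:headline}.
Table \ref{table:meas} collects the bounds.

\begin{table}[ht]
\begin{center}
\small
\begin{tabular}{|l|c|c|c|}
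\hline
Method & Noniterative & Explicit & Order of $m$ \\
\hline
Voting \cite{LV18}, matrix of \cite{DeVore07} & Yes & Yes &
$k^2 (\log n / \log k)^2$ \\
Voting \cite{LV18}, matrix of \cite{PR11} & Yes & Yes & $k^2 \log n$ \\
Voting, $t \geq 2$ passes & No & No & $t k^{1+1/(2^t-1)} \log n$ \\
Random expanders \cite{XH07,BGIKS08} & No & No & $k \log(en/k)$ \\
Expanders of \cite{GUV09} & No & Yes &
$k^{1+\epsilon} (\log n)^{O(1/\epsilon)}$ \\
Theorem \ref{thm:main} & Yes & Yes & $k \, 2^{O(\sqrt{\log k})} \log n$ \\
\hline
\end{tabular}
\end{center}
\caption{Binary measurements that suffice for exact sparse recovery of order $k$}
\label{table:meas}
\end{table}

\subsection{Computational Complexity}\label{ssec:cost}

A direct test of whether $v_j \in \Ran(Y)$ would cost $O(K^2)$ operations for
each index.
Because $c_{j1} = j$, it can be replaced by the evaluation of one univariate
polynomial.

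\begin{theorem}\label{thm:cost}
With the last choice of $s$ and $h$ in Theorem \ref{thm:main}, and for
$x \in \Sigma_k$, Algorithm \ref{alg:new} can be carried out in
$O(m + k^3 + nk)$ operations.
Alternatively, the nonzero components of $x$ and their positions can be listed
in $O(k^3 \log n)$ operations.
\end{theorem}

\begin{proof}
The moments cost $O(m)$ operations.
Since $K = O(k)$, finding $J$ and $Y_{JJ}^{-1}$ costs $O(k^3)$.
Let $Y'$ have the entries $\mu_{e+f+(1,0,\ldots,0)}(y)$ for $e,f \in \B_h$,
all of which are available.
Then $Y' = \sum_j j x_j v_j v_j^\top$.
In the notation of the proof of Theorem \ref{thm:closed},
\[
Y_{JJ}^{-1} Y'_{JJ} = (W^\top)^{-1} \diag(j , j \in S) \, W^\top .
\]
The characteristic polynomial of this matrix is
$\chi(\lambda) = \prod_{j \in S} (\lambda - j)$, and it is found in $O(k^3)$
operations.
So $v_j \in \Ran(Y)$ if and only if $\chi(j) = 0$, which Horner's rule decides
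in $O(k)$ operations.
For each of the at most $k$ indices that pass, $c_j$ takes $O(\log K)$
multiplications modulo $p$, $v_j$ takes $O(K)$ multiplications, and $\xh_j$
takes $O(k^2)$ operations.
This proves the first bound.

For the second, note that all roots of $\chi$ are real.
By Descartes' rule, the number of roots exceeding a half-integer $\theta$
equals the number of sign changes in the coefficients of
$\chi(\lambda + \theta)$, which takes $O(k^2)$ operations to compute.
Bisection of $[n]$ locates all the roots with $O(k \log n)$ such counts.
Lastly, $m = O(k^3 \log n)$.
\end{proof}

As in \cite{LV18}, the $n$ indices can be processed in parallel.

\subsection{Numerical Examples}

Table \ref{table:num} evaluates the bound $s 2^s h^{s+1} \ell$ of Theorem
\ref{thm:main}, rounded up.
It is compared with the number $q^2$ of rows of DeVore's matrix, bounded below
using $q > 2k(r-1)$ and $q^r \geq n$ with the most favorable $r$.
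These are evaluations of formulas, and we report no timing experiments.
The first line is the test case of \cite{LV18}, where voting is the more
economical method.
The advantage passes to the new matrix as $k$ grows.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|r|r|c|c|c|}
\hline
$n$ & $k$ & Voting, DeVore's matrix & $(s,h)$ & New algorithm \\
\hline
$20{,}000$ & $6$ & $841$ & $(1,7)$ & $1{,}470$ \\
$10^9$ & $99$ & $> 3.5 \times 10^5$ & $(2,10)$ & $2.4 \times 10^5$ \\
$10^9$ & $999$ & $> 1.5 \times 10^7$ & $(3,10)$ & $7.2 \times 10^6$ \\
$10^{12}$ & $9{,}999$ & $> 1.5 \times 10^9$ & $(3,22)$ & $2.3 \times 10^8$ \\
$10^{15}$ & $99{,}999$ & $> 1.5 \times 10^{11}$ & $(4,18)$ &
$6.1 \times 10^9$ \\
\hline
\end{tabular}
\end{center}
\caption{Number of rows for the two single-pass methods}
\label{table:num}
\end{table}

\section{Discussion and Conclusions}

We have shown that noniterative recovery from binary measurements does not
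require quadratically many of them.
Explicit matrices with $k^{1+o(1)} \log n$ rows admit a closed formula for every
component of every $k$-sparse vector, and $(k+M)^{1+o(1)} \log n$ rows suffice
when $M$ measurements are corrupted.
No bounded number of majority votes attains this exponent.

Voting retains some advantages.
Its matrices are sparse, whereas ours are not, and it needs no matrix
factorization.
More importantly, its error for nearly sparse vectors is of the order of
$\delta$, whereas our bound $\Gamma \delta$ is useful only when the residual
and any dense noise are extremely small.
The new method is therefore suited to exact or high-precision data.
It also uses a factor $2^{O(\sqrt{\log k})}$ more rows than the minimum found
in \cite{BM15} for unrestricted decoders.
We do not know whether a binary matrix with $O(k \log n)$ rows can satisfy the
rank assumption.

\section*{Appendix}

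Here we prove Theorem \ref{thm:votes}.
The doubly exponential rate that appears is analogous to the one found in
\cite{JMT14} for parallel peeling of random hypergraphs.
In our lower bound, however, the matrices are arbitrary and the support is
chosen adversarially.

\medskip

\textbf{Proof of (1):}
Suppose on the contrary that $m \leq n/2$ and $9m \leq k^\alpha$.
Exact recovery forces $k \leq m$.
Put $\gamma_l = (9m)^{1 - 2^{l-t}}$ for $0 \leq l \leq t$.
Then
\[
1 = \gamma_t \leq \cdots \leq \gamma_0 \leq k \leq m , \qquad
\gamma_{l-1} = 3 \sqrt{m \gamma_l} \geq 3 \gamma_l .
\]
Let $d_l = \sqrt{m/\gamma_l}$, so that $m/d_l = \gamma_l d_l = \gamma_{l-1}/3$.

Regard each of the $m$ rows as a subset of $[n]$.
Say that $j$ is \textbf{isolated} in a set $X$ if some row meets $X$ exactly in
$\{j\}$.
To \textbf{prune} $X$ is to delete isolated indices, one at a time, until there
are none.
We construct sets $X_0 \supseteq \cdots \supseteq X_t$.
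Let $X_0$ be the result of pruning $[n]$.
Given $X_{l-1}$, start with $R_l = \emptyset$.
As long as some index of $X_{l-1}$ lies in at least $d_l$ rows that miss $R_l$,
add it to $R_l$.
This stops with $|R_l| \leq m/d_l$.
Let $X_l$ be the result of pruning $X_{l-1} \setminus R_l$.

Each deletion of an isolated index makes a row miss the current set from then
on.
So there are at most $m$ such deletions altogether.
Also, $\sum_l |R_l| \leq \sum_l \gamma_{l-1}/3 \leq \gamma_0/2 \leq m/2$.
As $n \geq 2m$, the set $X_t$ is not empty.

Now we go backwards, and construct sets $S_l \subseteq X_l$ with
$|S_l| \leq \gamma_l$.
Let $S_t$ consist of one index of $X_t$.
Given $S_l$, each $j \in S_l$ lies in fewer than $d_l$ rows that miss $R_l$.
Since $j$ is not isolated in $X_{l-1}$, we can select from each of these rows an
index of $X_{l-1} \setminus \{j\}$.
Let $S_{l-1}$ consist of $S_l$, $R_l$ and the selected indices.
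Then
\[
|S_{l-1}| \leq \gamma_l + m/d_l + \gamma_l d_l \leq \gamma_{l-1} .
\]
Because $S_l \cap R_l = \emptyset$, no index of $S_l$ is isolated in $S_{l-1}$.

Let $x \in \Sigma_k$ have support $S_0$, with distinct powers of $2$ as its
nonzero components.
We claim that $x - x^l$ is the restriction of $x$ to a set $Z_l$ with
$S_l \subseteq Z_l \subseteq S_0$.
This holds for $l = 0$.
If it holds for $l-1$, then two components of $A_l(x - x^{l-1})$ are equal only
when the two rows meet $Z_{l-1}$ in the same set.
By admissibility, a set that occurs in this way for more than half of the rows
of $A_l$ containing $j$ must be $\emptyset$ or $\{j\}$.
So the vote at $j$ is either $0$ or $x_j$, and it can be nonzero only if $j$ is
isolated in $Z_{l-1}$.
As $Z_{l-1} \supseteq S_{l-1}$, this excludes every $j \in S_l$, and the claim
follows.
Since $S_t \neq \emptyset$, we get $x^t \neq x$, a contradiction.

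\medskip

\textbf{Proof of (2):}
We first show that, for integers $1 \leq b \leq a$, there is an admissible
matrix with $O((a^2/b) \log n)$ rows whose vote is wrong in fewer than $b$
components for each $z \in \Sigma_a$.
Take $q = \lceil 4 (a/b) \log(n+1) \rceil$ blocks of $512a$ rows each.
In every column, place a single $1$ in each block, uniformly and independently.

Fix sets $S,T$ with $|S| \leq a$ and $|T| = b$.
Suppose the vote is wrong throughout $T$ for some $z$ supported on $S$.
Then each $j \in T$ has at least $q/2$ of its ones in rows that contain another
index of $S \cup T$.
Generate the columns in $S \setminus T$ first, and then those in $T$.
Say that a \textbf{collision} occurs when a $1$ of a column in $T$ falls in a
row that is already occupied.
A row that contains $f \geq 1$ indices of $T$, and at least two indices of
$S \cup T$, accounts for at least $\max\{1, f-1\} \geq f/2$ collisions.
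So at least $bq/4$ of the $bq$ placements are collisions.
Each placement is a collision with conditional probability at most
$2a/(512a) = 2^{-8}$.
Hence the event in question has probability at most
\[
2^{bq} \, (2^{-8})^{bq/4} = 2^{-bq} \leq (n+1)^{-4a} .
\]
There are at most $(n+1)^{2a}$ pairs $(S,T)$.
Moreover, two given columns share more than $q/2$ ones with probability at most
$2^q \, 512^{-q/2} \leq (n+1)^{-4}$.
The total probability of failure is thus at most $2(n+1)^{-2} < 1$, and the
required matrix exists.

Now let $\kappa_l = k^{(2^t - 2^l)/(2^t - 1)}$, so that $\kappa_0 = k$,
$\kappa_t = 1$ and $\kappa_{l-1}^2/\kappa_l = k^\alpha$.
Let $A_l$ be the above matrix for $a = \lceil \kappa_{l-1} \rceil$ and
$b = \lceil \kappa_l \rceil$.
It has $O(k^\alpha \log n)$ rows.
By induction, $\nm{x - x^l}_0 < \lceil \kappa_l \rceil$ for all
$x \in \Sigma_k$ and $l \geq 1$.
In particular, $x^t = x$.
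\hfill $\square$

\begin{thebibliography}{99}
\small

\bibitem{LV18}
M.~Lotfi and M.~Vidyasagar, ``A fast noniterative algorithm for compressive
sensing using binary measurement matrices,'' \textit{IEEE Trans. Signal
Process.}, vol.~66, 2018; arXiv:1708.03608.

\bibitem{DeVore07}
R.~A. DeVore, ``Deterministic constructions of compressed sensing matrices,''
\textit{J. Complexity}, vol.~23, 2007.

\bibitem{KS64}
W.~H. Kautz and R.~C. Singleton, ``Nonrandom binary superimposed codes,''
\textit{IEEE Trans. Inf. Theory}, vol.~10, 1964.

\bibitem{PR11}
E.~Porat and A.~Rothschild, ``Explicit nonadaptive combinatorial group testing
schemes,'' \textit{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{Iwen14}
M.~A. Iwen, ``Compressed sensing with sparse binary matrices: Instance optimal
error guarantees in near-optimal time,'' \textit{J. Complexity}, vol.~30, 2014.

\bibitem{NNW14}
J.~Nelson, H.~L. Nguyen, and D.~P. Woodruff, ``On deterministic sketching and
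streaming for sparse recovery and norm estimation,'' \textit{Linear Algebra
Appl.}, vol.~441, 2014.

\bibitem{CN20}
M.~Cheraghchi and V.~Nakos, ``Combinatorial group testing and sparse recovery
schemes with near-optimal decoding time,'' in \textit{Proc. FOCS}, 2020.

\bibitem{DR82}
A.~G. D'yachkov and V.~V. Rykov, ``Bounds on the length of disjunctive codes,''
\textit{Probl. Inf. Transm.}, vol.~18, 1982.

\bibitem{Furedi96}
Z.~F\"uredi, ``On $r$-cover-free families,'' \textit{J. Combin. Theory Ser. A},
vol.~73, 1996.

\bibitem{LV20}
M.~Lotfi and M.~Vidyasagar, ``Compressed sensing using binary matrices of nearly
optimal dimensions,'' \textit{IEEE Trans. Signal Process.}, vol.~68, 2020;
arXiv:1808.03001.

\bibitem{XH07}
W.~Xu and B.~Hassibi, ``Efficient compressive sensing with deterministic
guarantees using expander graphs,'' in \textit{Proc. IEEE Inf. Theory Workshop},
2007.

\bibitem{Indyk08}
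P.~Indyk, ``Explicit constructions for compressed sensing of sparse signals,''
in \textit{Proc. SODA}, 2008.

\bibitem{BGIKS08}
R.~Berinde, A.~C. Gilbert, P.~Indyk, H.~Karloff, and M.~J. Strauss, ``Combining
geometry and combinatorics: A unified approach to sparse signal recovery,'' in
\textit{Proc. Allerton Conf.}, 2008.

\bibitem{GUV09}
V.~Guruswami, C.~Umans, and S.~Vadhan, ``Unbalanced expanders and randomness
extractors from Parvaresh--Vardy codes,'' \textit{J. ACM}, vol.~56, 2009.

\bibitem{KM26}
C.~K\"ummerle and D.~G. Mixon, ``Explicit restricted isometries with
$k = m^{2/3-o(1)}$,'' arXiv:2611.14475, 2026.

\bibitem{BM15}
N.~H. Bshouty and H.~Mazzawi, ``On parity check $(0,1)$-matrix over
${\mathbb Z}_p$,'' \textit{SIAM J. Discrete Math.}, vol.~29, 2015.

\bibitem{Prony}
G.~R. de Prony, ``Essai exp\'erimental et analytique sur les lois de la
dilatabilit\'e des fluides \'elastiques,'' \textit{J. \'Ecole Polytechnique},
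vol.~1, 1795.

\bibitem{AT08}
M.~Ak\c{c}akaya and V.~Tarokh, ``A frame construction and a universal distortion
bound for sparse representations,'' \textit{IEEE Trans. Signal Process.},
vol.~56, 2008.

\bibitem{Schmidt86}
R.~O. Schmidt, ``Multiple emitter location and signal parameter estimation,''
\textit{IEEE Trans. Antennas Propag.}, vol.~34, 1986.

\bibitem{Capon69}
J.~Capon, ``High-resolution frequency-wavenumber spectrum analysis,''
\textit{Proc. IEEE}, vol.~57, 1969.

\bibitem{HS90}
Y.~Hua and T.~K. Sarkar, ``Matrix pencil method for estimating parameters of
exponentially damped/undamped sinusoids in noise,'' \textit{IEEE Trans. Acoust.
Speech Signal Process.}, vol.~38, 1990.

\bibitem{Pellikaan92}
R.~Pellikaan, ``On decoding by error location and dependent sets of error
positions,'' \textit{Discrete Math.}, vol.~106/107, 1992.

\bibitem{KS20}
S.~Konyagin and B.~Sudakov, ``An extremal problem for integer sparse recovery,''
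\textit{Linear Algebra Appl.}, vol.~586, 2020.

\bibitem{KPRO16}
S.~Kunis, T.~Peter, T.~R\"omer, and U.~von der Ohe, ``A multivariate
generalization of Prony's method,'' \textit{Linear Algebra Appl.}, vol.~490,
2016; arXiv:1506.00450.

\bibitem{PV05}
F.~Parvaresh and A.~Vardy, ``Correcting errors beyond the Guruswami--Sudan
radius in polynomial time,'' in \textit{Proc. FOCS}, 2005.

\bibitem{KU11}
K.~S. Kedlaya and C.~Umans, ``Fast polynomial factorization and modular
composition,'' \textit{SIAM J. Comput.}, vol.~40, 2011.

\bibitem{WB86}
L.~R. Welch and E.~R. Berlekamp, ``Error correction for algebraic block codes,''
U.S. Patent 4,633,470, 1986.

\bibitem{JMT14}
J.~Jiang, M.~Mitzenmacher, and J.~Thaler, ``Parallel peeling algorithms,'' in
\textit{Proc. SPAA}, 2014.

\end{thebibliography}

\end{document}
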